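\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\nor}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\hh}{\mathcal H}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Learning Sets One Eigenvector at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the theorem of De Vito, Rosasco and Toigo stating that spectral estimators built from a separating kernel recover the support of a distribution, almost surely and in Hausdorff distance. We give a short self-contained proof under the original hypotheses. The filtered empirical operator is tested on one eigenvector of the integral operator at a time, where an elementary residual bound and a second moment computation suffice. No exponential inequality and no convergence of operators in norm are needed. The same bound gives the finite sample rate for the Tikhonov filter, and shows that for monotone filters the regularization parameter may vanish arbitrarily fast.
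\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about recovering the support of a probability distribution from independent samples, when neither a density nor a smooth structure is available. De Vito, Rosasco and Toigo \cite{DRT} solved this problem by means of reproducing kernels. They described the support as a level set of a function attached to an integral operator, estimated this function by spectral filtering, and proved that the resulting sets are universally consistent.

Their proof compares the filtered empirical operator with its population counterpart in Hilbert--Schmidt norm. Our starting point is that the theorem asks for much less. The operators involved are contractions, so it is enough to follow them on the elements of one orthonormal basis. If the basis consists of eigenvectors of the integral operator, the population counterpart becomes a number, and the sampling error becomes an average of independent vectors.

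The paper has two parts. Sections~\ref{sec:basic} and~\ref{sec:learn} are deterministic: they introduce the support, the estimators and the residual bound. Section~\ref{sec:error} brings in the randomness of the data and proves consistency, followed by two complements. Section~\ref{sec:disc} compares the argument with the original one. We first state the results and discuss their sources.

\subsection{Summary of main results}

Let $\rho$ be a probability measure on a set $X$, and $K$ a normalized reproducing kernel on $X$ with Hilbert space $\hh$. The kernel induces a metric on $X$, hence a support $X_\rho$ and a Hausdorff distance $d_H$. Given samples $x_1,\dots,x_n$, the empirical integral operator $T_n$ and a filter $r_\la$ with Lipschitz constant $L_\la$, the estimators of \cite{DRT} are
\[
F_n(x)=\scal{r_{\la_n}(T_n)K_x}{K_x},\qquad
X_n=\Big\{x\in X\ \Big|\ F_n(x)\geq \min_{1\leq i\leq n}F_n(x_i)\Big\}.
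\]
The main theorem, \cite[Theorem 6]{DRT}, says that $d_H(X_n,X_\rho)\to0$ almost surely, provided that $X$ is compact, $\hh$ separates $X_\rho$, and
\begin{equation}\label{par}
\lim_{n\to\infty}\la_n=0,\qquad \sup_{n\geq1}\frac{L_{\la_n}\log n}{\sqrt n}<+\infty .
\end{equation}
It is Theorem~\ref{thm:main} below, with the same hypotheses and conclusion. The two results on which it rests, the characterization of the support and the convergence of $F_n$ \cite[Theorems 3 and 5]{DRT}, are Theorems~\ref{thm:char} and~\ref{thm:F}.

The proof turns on one inequality. If $e$ is a unit eigenvector of the integral operator with eigenvalue $\sigma>0$, then
\[
\nor{e-r_{\la_n}(T_n)e}\leq 1-r_{\la_n}(\sigma)+L_{\la_n}\nor{T_ne-\sigma e}.
\]
The right hand side tends to zero by the law of large numbers, in a form that needs only variances. Convergence of the sets then follows by squeezing $X_n$ between the sample and a superlevel set of the limit of $F_n$. Beyond elementary topology and measure theory, we use the diagonalization of compact symmetric operators, the Borel--Cantelli lemma and Doob's maximal inequality for real submartingales. No result of \cite{DRT} is assumed.

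Two complements follow, neither of which is needed for the main theorem. Theorem~\ref{thm:rate} obtains the rate of \cite[Theorem 7]{DRT}, with a different constant, again from second moments alone. Theorem~\ref{thm:mono} shows that $\la_n\to0$ is enough for every monotone filter, including kernel PCA.

\subsection{State of the art}\label{sec:art}

We group the related work by topic.

\noindent{\bf Spectral Support Estimation}. The estimators appeared in \cite{DRT10} and were analyzed fully in \cite{DRT}, using the exponential inequality of Pinelis \cite{Pin} and the Hilbert--Schmidt inequality for Lipschitz functions of operators \cite{BS}. Rudi, De Vito, Verri and Odone \cite{RDVO} proved strong Hausdorff consistency for a related estimator based on kernel PCA, and extended it to low-pass filters. As we recall it, their analysis also goes through norm convergence of the empirical covariance. We did not have its full text at hand, so our detailed comparison is with \cite{DRT}. An application to reachable sets, which quotes the theorem from \cite{DRT}, is given in \cite{TOO}.

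\noindent{\bf Subspace Learning}. Rudi, Canas and Rosasco \cite{RCR} use operator Bernstein inequalities to obtain, for PCA and under spectral assumptions, sharper rates than the one in Theorem~\ref{thm:rate}. They also observe that regularization is statistically unnecessary in their setting. Theorem~\ref{thm:mono} is a version of that observation, for which we claim no priority.

\noindent{\bf Classical Tools}. Lemma~\ref{lem:res} is a residual estimate of the kind used in numerical linear algebra \cite{DK,Par}. Its case $a=0$ is a single row of the double sum in Maurer's proof of the Hilbert--Schmidt inequality, reported in \cite[Lemma 7]{DRT}. The dyadic argument in Lemma~\ref{lem:data} goes back to Kolmogorov; see \cite{Dur} for the scalar result. Raising the confidence level with independent blocks, as we do in Theorem~\ref{thm:rate}, is familiar from the median-of-means method \cite{NY}. Our contribution is to show that these tools suffice for the whole error analysis.

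\section{Kernels, Integral Operators and the Support}\label{sec:basic}

Let $(X,\mathcal A,\rho)$ be a probability space and $K$ a real reproducing kernel on $X$ with Hilbert space $\hh$. We write $K_x=K(\cdot,x)$, so that $f(x)=\scal{f}{K_x}$ for $f\in\hh$. The standing assumption of \cite{DRT} is in force throughout.

\begin{assm}\label{A}
We require that
\begin{enumerate}[a)]
\item the map $x\mapsto K_x$ is injective;
\item $\hh$ is separable;
\item $K$ is $\mathcal A\otimes\mathcal A$-measurable;
\item $K(x,x)=1$ for all $x\in X$.
\end{enumerate}
\end{assm}

\subsection{The metric and the support}

The metric $d_K(x,y)=\nor{K_x-K_y}$ identifies $X$ with a subset of the unit sphere of $\hh$. Thus $X$ is separable, and each $f\in\hh$ is continuous and bounded by $\nor f$. Balls are measurable because $d_K^2=2-2K$. Open sets are countable unions of balls, so all Borel sets are measurable.

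The \emph{support} $X_\rho$ is the complement of the union of all open $\rho$-null sets. By separability this union reduces to a countable one, so $X_\rho$ is the smallest closed set of measure one. For nonempty $A,B\subset X$ we put
\[
d_H(A,B)=\max\Big\{\sup_{x\in A}d_K(x,B),\ \sup_{x\in B}d_K(x,A)\Big\}.
\]

\begin{defn}[\cite{DRT}]
The space $\hh$ \emph{separates} $C\subset X$ if for each $x\notin C$ some $f\in\hh$ vanishes on $C$ but not at $x$.
\end{defn}

\subsection{The Support as a Level Set}

The integral operator $T$ on $\hh$ is defined by
\[
\scal{Tf}{g}=\int_X fg\,d\rho\qquad\forall f,g\in\hh .
\]
It is symmetric and $0\leq T\leq I$. Any orthonormal basis $(e_j)$ satisfies $\sum_je_j(x)^2=\nor{K_x}^2=1$. Integrating, we see that $T$ has trace one, hence is compact. From now on $(e_j)_{j\in J}$ is a finite or countable orthonormal basis of $\hh$ with
\[
Te_j=\sigma_je_j,\qquad \sigma_j=\int_Xe_j^2\,d\rho\in[0,1],
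\]
zero eigenvalues included. Let $P=T^\dagger T$ be the orthogonal projection onto $(\ker T)^\perp$, and consider the continuous function
\[
F_\rho:X\to[0,1],\qquad F_\rho(x)=\scal{PK_x}{K_x}=\nor{PK_x}^2 .
\]
The next proof is that of \cite{DRT}, in condensed form.

\begin{thm}\label{thm:char}
The null space of $T$ consists of the functions in $\hh$ that vanish on $X_\rho$, and $F_\rho=1$ on $X_\rho$. If $\hh$ separates $X_\rho$, then $X_\rho=\set{x\in X\mid F_\rho(x)=1}$.
\end{thm}

\begin{proof}
Since $T\geq0$, we have $Tf=0$ exactly when $\int f^2d\rho=0$. This means that the closed set $\set{f=0}$ has measure one, that is, contains $X_\rho$. Since $\nor{K_x}=1$, we have $F_\rho(x)=1$ exactly when $K_x\perp\ker T$, that is, when every $f\in\hh$ vanishing on $X_\rho$ vanishes at $x$. This holds for $x\in X_\rho$, and separation says that it holds for no other $x$.
\end{proof}

\section{Spectral Estimators and Residuals}\label{sec:learn}

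\subsection{The Regularized Estimators}

Given $x_1,\dots,x_n\in X$, set
\[
T_nf=\frac1n\sum_{i=1}^nf(x_i)K_{x_i}.
\]
This is the integral operator of the empirical measure. It is symmetric and of finite rank, and $0\leq T_n\leq I$. The admissible filters are those of \cite{DRT}.

\begin{assm}\label{B}
The functions $r_\la:[0,1]\to[0,1]$, $\la>0$, satisfy
\begin{enumerate}[a)]
\item $r_\la(0)=0$;
\item $r_\la(\sigma)\to1$ as $\la\to0^+$, for each $\sigma>0$;
\item $r_\la$ is Lipschitz with constant $L_\la$.
\end{enumerate}
\end{assm}

For a sequence of positive numbers $(\la_n)_{n\geq1}$ we write $R_n=r_{\la_n}(T_n)$, so that $0\leq R_n\leq I$, and define
\[
F_n(x)=\scal{R_nK_x}{K_x},\qquad \tau_n=1-\min_{1\leq i\leq n}F_n(x_i),\qquad
X_n=\set{x\in X\mid F_n(x)\geq1-\tau_n}.
\]

\subsection{A Residual Bound}

We need only one fact about functions of operators. It involves a single operator and a single vector.

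\begin{lem}\label{lem:res}
Let $a,L\geq0$ and $\sigma\in[0,1]$. If $\abs{\varphi(t)}\leq a+L\abs{t-\sigma}$ for all $t\in[0,1]$, then every unit vector $e\in\hh$ satisfies
\[
\nor{\varphi(T_n)e}\leq a+L\nor{T_ne-\sigma e}.
\]
\end{lem}

\begin{proof}
Let $c_k$ be the coordinates of $e$ in an orthonormal basis of eigenvectors of $T_n$, with eigenvalues $t_k$. Then $\abs{\varphi(t_k)c_k}\leq a\abs{c_k}+L\abs{(t_k-\sigma)c_k}$. Take $\ell^2$ norms in $k$.
\end{proof}

\section{Error Analysis from Second Moments}\label{sec:error}

From now on $x_1,x_2,\dots$ are independent with law $\rho$. We first isolate one event of probability one. On that event the proof of consistency is deterministic.

\subsection{Empirical data}

We use Doob's inequality \cite[Section 4.4]{Dur}: a nonnegative real submartingale $(M_n)$ satisfies $\PP(\max_{n\leq N}M_n\geq u)\leq\EE[M_N]/u$ for all $u>0$.

\begin{lem}\label{lem:data}
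For all $n\geq1$ and $j\in J$,
\begin{equation}\label{var}
\EE\nor{T_ne_j-\sigma_je_j}^2\leq\sigma_j/n .
\end{equation}
Moreover, there is an event $\Omega_0$ of probability one on which
\begin{enumerate}[i)]
\item $\nor{T_ne_j-\sigma_je_j}=o(\log n/\sqrt n)$ for every $j\in J$;
\item $\set{x_i\mid i\geq1}$ is a dense subset of $X_\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $j$. The vectors $Y_i=e_j(x_i)K_{x_i}-\sigma_je_j$ are independent and bounded. By the definition of $T$, we have $\EE\scal{Y_i}{g}=0$ for all $g\in\hh$, and $\EE\nor{Y_i}^2=\sigma_j-\sigma_j^2$. Hence $S_n=Y_1+\dots+Y_n=n(T_ne_j-\sigma_je_j)$ satisfies
\[
\EE\big[\nor{S_{n+1}}^2\,\big|\,x_1,\dots,x_n\big]=\nor{S_n}^2+\sigma_j-\sigma_j^2 .
\]
So $\nor{S_n}^2$ is a submartingale with mean at most $n\sigma_j$. This gives \eqref{var} and
\[
\PP\Big(\max_{n\leq2^k}\nor{S_n}^2\geq2^kk^{3/2}\Big)\leq k^{-3/2}\qquad\forall k\geq1 .
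\]
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Choosing $k$ with $2^{k-1}<n\leq2^k$, we get $\nor{S_n}^2=O(n\log^{3/2}n)=o(n\log^2n)$. As $J$ is countable, i) follows.

Almost surely all the $x_i$ lie in $X_\rho$. An open set $U$ meeting $X_\rho$ has positive measure, so the whole sequence misses it with probability $\lim_n(1-\rho(U))^n=0$. Applying this to the members of a countable base gives ii).
\end{proof}

On $\Omega_0$, each $f\in\ker T$ vanishes at the data by Theorem~\ref{thm:char}, so that $T_nf=0$. Since $r_{\la_n}(0)=0$, it follows that
\begin{equation}\label{null}
R_nf=0\qquad\forall f\in\ker T .
\end{equation}

\subsection{Consistency}

\subsubsection{Consistency of $F_n$}

\begin{thm}\label{thm:F}
Let Assumption~\ref{B} and condition \eqref{par} hold. Then on $\Omega_0$, hence almost surely,
\[
\lim_{n\to\infty}\sup_{x\in C}\abs{F_n(x)-F_\rho(x)}=0\qquad\text{for every compact }C\subset X .
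\]
\end{thm}

\begin{proof}
If $\sigma_j>0$, Lemma~\ref{lem:res} with $\varphi=1-r_{\la_n}$ gives
\begin{equation}\label{key}
\nor{e_j-R_ne_j}\leq1-r_{\la_n}(\sigma_j)+L_{\la_n}\nor{T_ne_j-\sigma_je_j},
\end{equation}
which tends to zero by Assumption~\ref{B}.b), condition \eqref{par} and Lemma~\ref{lem:data}.i). If $\sigma_j=0$, then $R_ne_j=0$ by \eqref{null}. Thus $R_nf\to Pf$ for each finite linear combination $f$ of the $e_j$.

Given $\eps>0$, cover the compact set $\set{K_x\mid x\in C}$ by finitely many balls of radius $\eps$ centered at such combinations $f_1,\dots,f_m$. As $\nor{R_n-P}\leq2$,
\[
\sup_{x\in C}\abs{F_n(x)-F_\rho(x)}\leq\sup_{x\in C}\nor{(R_n-P)K_x}\leq\max_{l\leq m}\nor{(R_n-P)f_l}+2\eps ,
\]
which is less than $3\eps$ for large $n$.
\end{proof}

\subsubsection{Consistency of $X_n$}

We come to the main theorem.

\begin{thm}\label{thm:main}
Let Assumption~\ref{B} and condition \eqref{par} hold. If $X$ is compact and $\hh$ separates $X_\rho$, then
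\[
\lim_{n\to\infty}d_H(X_n,X_\rho)=0\qquad\text{almost surely}.
\]
\end{thm}

\begin{proof}
We work on $\Omega_0$, where $\eps_n=\sup_X\abs{F_n-F_\rho}\to0$. Since $F_\rho(x_i)=1$ for all $i$, we have $\tau_n\leq\eps_n$, and therefore
\begin{equation}\label{sandwich}
\set{x_1,\dots,x_n}\subset X_n\subset\set{x\in X\mid F_\rho(x)\geq1-2\eps_n}.
\end{equation}
Fix $\eta>0$. By Lemma~\ref{lem:data}.ii) the open balls $B(x_i,\eta)$, $i\geq1$, cover the compact set $X_\rho$, so finitely many of them do. By the first inclusion, for large $n$ every point of $X_\rho$ is within $\eta$ of $X_n$.

On the compact set $\set{x\mid d_K(x,X_\rho)\geq\eta}$ the continuous function $F_\rho$ is less than $1$ by Theorem~\ref{thm:char}, hence at most some $c<1$. By the second inclusion, $X_n$ misses this set once $1-2\eps_n>c$. Thus $d_H(X_n,X_\rho)\leq\eta$ for large $n$.
\end{proof}

This completes the proof of the main theorem. The rest of the section gives two further uses of Lemma~\ref{lem:res}.

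\subsection{A Finite Sample Bound}

The a priori conditions of \cite[Assumption 3]{DRT} read as follows in the basis $(e_j)$.

\begin{assm}\label{C}
There are $b\in[0,1]$, $s\in\,]0,1]$, $D_b\geq1$ and $C_s>0$ such that
\[
\sum_{j\in J}\frac{\sigma_j}{\sigma_j+\la}\leq D_b^2\la^{-b}\quad\forall\la>0,\qquad\qquad
\sum_{\sigma_j>0}\sigma_j^{-s}e_j(x)^2\leq C_s\quad\forall x\in X .
\]
\end{assm}

\begin{thm}\label{thm:rate}
Let Assumption~\ref{C} hold, and take $r_\la(\sigma)=\sigma/(\sigma+\la)$ and $\la_n=n^{-1/(2s+b+1)}$. For all $n\geq1$ and $\delta>0$, with probability at least $1-e^{-\delta}$,
\[
\sup_{x\in X}\abs{F_n(x)-F_\rho(x)}\leq\big(C_s(2\lceil\delta\rceil)^s+2D_b\big)\,n^{-\frac{s}{2s+b+1}} .
\]
\end{thm}

\begin{proof}
By \eqref{null}, almost surely $R_n=PR_nP\leq P$, so that $0\leq F_\rho-F_n\leq1$. Only an upper bound on $F_\rho-F_n$ is needed.

Consider first a sample of size $m$ and any $\la>0$. Expanding $K_x=\sum_je_j(x)e_j$ gives
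\[
F_\rho(x)-\scal{r_\la(T_m)K_x}{K_x}
=\sum_{\sigma_j>0}\frac{\la\,e_j(x)^2}{\sigma_j+\la}
+\sum_{j\in J}e_j(x)\scal{r_\la(\sigma_j)e_j-r_\la(T_m)e_j}{K_x}.
\]
The first sum is at most $C_s\la^s$, because $\la/(\sigma+\la)\leq(\la/\sigma)^s$. For the second, note that $\abs{r_\la(t)-r_\la(\sigma)}\leq\abs{t-\sigma}/(\sigma+\la)$. By Lemma~\ref{lem:res} and the Cauchy--Schwarz inequality it is at most
\[
W=\Big(\sum_{j\in J}\frac{\nor{T_me_j-\sigma_je_j}^2}{(\sigma_j+\la)^2}\Big)^{1/2}.
\]
By \eqref{var}, $\EE[W^2]\leq D_b^2/(m\la^{1+b})$. Markov's inequality shows that, with probability at least $3/4$,
\begin{equation}\label{block}
F_\rho(x)-\scal{r_\la(T_m)K_x}{K_x}\leq C_s\la^s+\frac{2D_b}{\sqrt{m\la^{1+b}}}\qquad\forall x\in X .
\end{equation}

Now let $k=\lceil\delta\rceil$. If $k>n$ the claim is trivial, since $k\la_n\geq1$ and $C_s\geq1$ (take $x\in X_\rho$ in Assumption~\ref{C}). Otherwise choose $k$ disjoint blocks of $m=\lfloor n/k\rfloor$ samples, and put $\la=n\la_n/m$. Then $\la_n\leq\la\leq2k\la_n$ and $m\la^{1+b}\geq n\la_n^{1+b}=\la_n^{-2s}$, so the right hand side of \eqref{block} is at most the claimed bound.

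The empirical operator $T'$ of any block satisfies $mT'\leq nT_n$, that is, $T'/\la\leq T_n/\la_n$. Since inversion reverses the order of positive invertible operators,
\[
r_\la(T')=I-(I+T'/\la)^{-1}\leq I-(I+T_n/\la_n)^{-1}=R_n .
\]
It is therefore enough that \eqref{block} hold for one block. By independence, it fails for all of them with probability at most $4^{-k}\leq e^{-\delta}$.
\end{proof}

\begin{rem}
The hypotheses, the choice of $\la_n$ and the exponent are those of \cite[Theorem 7]{DRT}. The constant is different, and is not always smaller.
\end{rem}

\subsection{Monotone filters and kernel PCA}

The Tikhonov, spectral cut-off and Landweber filters of \cite{DRT} are nondecreasing in $\sigma$. So is the discontinuous kernel PCA filter, the indicator function of $\set{\sigma\geq\la}$.

\begin{thm}\label{thm:mono}
Let each $r_\la:[0,1]\to[0,1]$ be nondecreasing, and let items a) and b) of Assumption~\ref{B} hold. Then Theorems~\ref{thm:F} and~\ref{thm:main} remain true without item c), and with \eqref{par} replaced by $\la_n\to0$.
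\end{thm}

\begin{proof}
Let $\sigma_j>0$. Treating $t\geq\sigma_j/2$ and $t<\sigma_j/2$ separately, we find
\[
0\leq1-r_{\la_n}(t)\leq1-r_{\la_n}(\sigma_j/2)+\frac2{\sigma_j}\abs{t-\sigma_j}\qquad\forall t\in[0,1].
\]
Lemmas~\ref{lem:res} and~\ref{lem:data} give $R_ne_j\to e_j$. This replaces \eqref{key}, the only step that used the omitted hypotheses.
\end{proof}

In particular the eigenvalue gap condition of \cite[Theorem 8]{DRT} can be dropped, and the choice $\la_n=1/n$ made in the experiments of \cite{TOO} is admissible.

\section{Some Perspectives}\label{sec:disc}

\subsection{Comparison with the Original Proof}

From \cite{DRT} we keep the setting, the proof of Theorem~\ref{thm:char}, the use of a finite net to obtain uniformity, and the observation that $X_n$ contains the data. The remaining steps change as follows.
\begin{itemize}
\item In \cite{DRT}, $T_n$ is treated as a random Hilbert--Schmidt operator, and an exponential inequality quoted from \cite{Pin} is converted into an almost sure rate (Lemmas 1, 8 and 9 there). Here the rate comes from a variance and Doob's inequality.
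\item In \cite{DRT}, the error is split at the intermediate operator $r_\la(T)$. The two parts are handled in different topologies, one of them through the inequality of \cite{BS} (Propositions 8 and 9 and Lemma 7 there). Here both parts are the single line \eqref{key}, and $r_\la(T)$ never appears. This is also why discontinuous monotone filters need no separate analysis.
\item In \cite{DRT}, the passage from functions to sets uses a subsequence argument by contradiction and two lemmas on nearest neighbours (Proposition 10 and Lemmas 2--4 there). Here it is read off from \eqref{sandwich}.
\end{itemize}

\subsection{Why a Rate is Needed}

Theorem~\ref{thm:mono} uses only $T_ne_j\to\sigma_je_j$, and one may ask whether this would also do for Theorem~\ref{thm:main}. It would not, because Assumption~\ref{B} allows filters with narrow notches.

Take $X=\set{1,2,3}$, let $K$ be the Kronecker kernel, which separates every subset, and let $\rho=(\frac12,\frac12,0)$. Then $T_n=\operatorname{diag}(p_n,1-p_n,0)$, where $p_n$ is the empirical frequency of the point $1$. The filters
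\[
r_\la(t)=\min\set{1,\ \operatorname{dist}(t,Z_\la)/\la},\qquad Z_\la=\set0\cup[\tfrac12+\la,\tfrac12+2\la],
\]
satisfy Assumption~\ref{B} with $L_\la=1/\la$. Choose $\la_n=n^{-1/2}$, which violates \eqref{par} only by the logarithm. By the central limit theorem, the probability that $p_n\in[\frac12+\la_n,\frac12+2\la_n]$ has a positive limit. On that event the point $1$ is in the sample and $F_n(1)=0$. Hence $X_n=X$ and $d_H(X_n,X_\rho)=\sqrt2$, so consistency fails. For the full class of filters, a proof must therefore weigh $L_{\la_n}$ against the size of the sampling fluctuations, as \eqref{key} does.

\begin{thebibliography}{99}

\bibitem{BS} M.~Sh. Birman and M.~Solomyak. Double operator integrals in a Hilbert space. \emph{Integral Equations Operator Theory}, 47:131--168, 2003.

\bibitem{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

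\bibitem{DRT10} E.~De Vito, L.~Rosasco and A.~Toigo. Spectral regularization for support estimation. In \emph{Advances in Neural Information Processing Systems 23}, pages 487--495, 2010.

\bibitem{DRT} E.~De Vito, L.~Rosasco and A.~Toigo. Learning sets with separating kernels. \emph{Appl. Comput. Harmon. Anal.}, 37(2):185--217, 2014. arXiv:1204.3573.

\bibitem{Dur} R.~Durrett. \emph{Probability: Theory and Examples}. Fifth edition, Cambridge University Press, 2019.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Par} B.~N. Parlett. \emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.

\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{RCR} A.~Rudi, G.~D. Canas and L.~Rosasco. On the sample complexity of subspace learning. In \emph{Advances in Neural Information Processing Systems 26}, 2013. Extended version: arXiv:1408.5032.

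\bibitem{RDVO} A.~Rudi, E.~De Vito, A.~Verri and F.~Odone. Regularized kernel algorithms for support estimation. \emph{Front. Appl. Math. Stat.}, 3:23, 2017.

\bibitem{TOO} A.~J. Thorpe, K.~R. Ortiz and M.~M.~K. Oishi. Learning approximate forward reachable sets using separating kernels. arXiv:2011.09678, 2020.

\end{thebibliography}

\end{document}
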